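\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}{Condition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\Xbb}{\mathbb{X}}
\newcommand{\1}{\mathbf{1}}

\title{A Short Proof of the Impossibility of Optimistic Learning\\ for Contextual Bandits with Adversarial Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}

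\begin{document}
\maketitle

\begin{abstract}
A contextual bandit algorithm is optimistically universal if it has sublinear regret against all measurable policies, for all rewards, under every context process for which some algorithm does. Blanchard, Hanneke and Jaillet determined when such an algorithm exists for adversarial rewards. In particular, none exists when the actions are finitely many (at least two) and the context space carries a non-atomic probability measure. We give a short, self-contained proof of all cases of their theorem. For the impossibility, we replace their recursive construction by one random environment, fixed in advance, whose rewards ignore the contexts. The counterexample is obtained by conditioning this environment once. All the learnability statements come from one regret-matching rule. Only textbook probability is assumed.
\end{abstract}

\tableofcontents

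\section{Introduction}

In a contextual bandit problem, a learner is repeatedly shown a context, picks an action, and is told the reward of that action alone. It can use its experience in two ways. If a context returns often, the learner can \emph{personalize}, by solving a separate bandit problem for that context. If contexts are mostly new, it must \emph{generalize}, by looking for a policy that does well across them. Blanchard, Hanneke and Jaillet \cite{BHJ23} discovered that when rewards change over time, no algorithm can always make the right choice between the two. The purpose of this paper is to prove their theorem simply.

\paragraph{Universal consistency and optimistic learning.}
A rule is universally consistent under a context process if, whatever the rewards, its long-run average reward is at least that of any fixed measurable policy. A process is learnable if it admits such a rule, which may be designed with the law of the process in hand. Optimistic learning, introduced by Hanneke \cite{Han21}, asks whether this knowledge can be dispensed with: does one rule work for all learnable processes?

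\subsection{Related works}

\paragraph{Literature on optimistic learning.}
The answer is positive for online learning with full feedback, for noiseless responses \cite{Bla22} and, under mild conditions on the value space, for adversarial ones \cite{BJ23}. It is also positive for contextual bandits with stationary rewards \cite{BHJ22}. The negative answer for adversarial rewards is the first main theorem of \cite[Section 3]{BHJ23}, and the proof given there is the only earlier one we know. A related tension between a safe action and exploration drives the model selection lower bounds of Marinov and Zimmert \cite{MZ21}.

\paragraph{Literature on adversarial bandits.}
The positive results of \cite{BHJ23} rest on the algorithm EXP3.IX \cite{Neu15}. We need no rates, so we use the regret matching of Hart and Mas-Colell \cite{HM00}, whose analysis goes back to Blackwell \cite{Bla56}. Its adaptation to bandit feedback by forced exploration and importance weighting is classical \cite{HM01,CL06}.

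\subsection{Summary of the present work}

We prove the theorem of \cite{BHJ23} on the existence of optimistically universal rules, restated as Theorem~\ref{thm:main}, for all the context spaces, action spaces and reward models it covers. No result of the papers above is assumed. In particular, we include proofs of the facts that \cite{BHJ23} imports from \cite{Han21,BHJ22}. The further results of \cite{BHJ23}, such as its description of the learnable processes when optimistic learning fails, are not treated here.

\subsection{Overview of contributions and techniques}

\paragraph{The impossibility result.}
We keep the basic gadget of \cite{BHJ23}. After a long idle period, a fresh i.i.d.\ sample is shown $m$ times over. A safe action pays $3/4$, and an uncertain action pays a fair coin attached to the sample point. For fixed $m$, a consistent learner must eventually almost stop trying the uncertain action, and this is an error once the sample is regarded as deterministic.

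In \cite{BHJ23}, the counterexample is built in infinitely many stages, with a new auxiliary process and new rewards at each stage. We put all values of $m$ in one process, select for each $m$ a block on which the learner explores little, and condition on the contexts \emph{of those blocks only}. The key observation is that this partly deterministic process is still learnable: personalize on the fixed points and generalize elsewhere. No recursion is needed. (Interleaved multiplicities appear for other purposes in the examples of \cite[Section 5]{BHJ23}.)

There are two further savings. First, the schedule of repetitions is deterministic, so the coins can be attached to times rather than to regions of the context space. This removes the metric partitions, their scales, and the conditioning on a separation event. Second, we count all plays of the uncertain action cumulatively, which reduces the control of exploration to the one-step inequality \eqref{eq:round}.

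\paragraph{The positive results.}
The proof in \cite{BHJ23} uses two algorithms. One is a restarted algorithm for countably many experts. The other runs EXP3.IX on each context, and its analysis splits contexts into three frequency ranges and reopens the proof of \cite{Neu15}. We use one rule without restarts. Its estimated regret obeys a pathwise bound that can be summed over contexts, after which one application of the martingale strong law suffices.

\section{Preliminaries}

The context space $\Xcal$ and the action space $\Acal$ are separable metrizable spaces with their Borel $\sigma$-algebras, that of $\Xcal$ being denoted $\Bcal$. A \emph{policy} is a measurable map $\Xcal\to\Acal$. Contexts form a stochastic process $\Xbb=(X_t)_{t\ge1}$. At time $t$ a reward function $r_t:\Acal\to[0,1]$ is generated. The learner sees $X_t$, plays $\hat a_t$, and observes $r_t(\hat a_t)$. A \emph{learning rule} chooses $\hat a_t$ as a measurable function of its observations and its random draws so far. Its fresh randomness at time $t$ is independent of $\Xbb$, of $r_1,\dots,r_t$ and of its earlier draws.

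\begin{definition}[Reward models \cite{BHJ23}]
Rewards are \emph{stationary} if the conditional law of $r_t(a)$ is a function of $(a,X_t)$, and \emph{memoryless} if it is a function of $(a,X_t,t)$, the rewards being conditionally independent over time in both cases. They are \emph{oblivious} if this law may also depend on earlier contexts, and \emph{online} if it may further depend on earlier actions and observed rewards. The last three models are called \emph{adversarial}.
\end{definition}

\begin{definition}[Consistency and optimistic universality]
Write $R_T(\pi)=\sum_{t\le T}\big(r_t(\pi(X_t))-r_t(\hat a_t)\big)$. A rule is \emph{consistent} for a process and a reward mechanism if, for each policy $\pi$, $\limsup_T R_T(\pi)/T\le0$ almost surely. It is \emph{universally consistent} under $\Xbb$ for a model if this holds for all rewards in the model. The processes admitting such a rule form the class $\Ccal_{model}$. A rule that is universally consistent under all of them is \emph{optimistically universal}.
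\end{definition}

The models are nested, so $\Ccal_{online}\subset\Ccal_{oblivious}\subset\Ccal_{memoryless}\subset\Ccal_{stat}$. We use two standard facts.

\paragraph{Averaging.}
Let the process, the rewards and the policy $\pi$ depend measurably on a random parameter $\omega$, independent of the learner's randomness. If a rule is consistent for each value of $\omega$, then Fubini's theorem and Fatou's lemma give, under the joint law,
\begin{equation}\label{eq:avg}
\limsup_{T\to\infty}\frac{R_T(\pi)}{T}\le0\quad\text{a.s.},\qquad\text{and}\qquad\limsup_{T\to\infty}\frac{\Ebb R_T(\pi)}{T}\le0.
\end{equation}

\paragraph{Martingale strong law \cite[Theorem 2.18]{HH80}.}
If $(\Fcal_t)$ is a filtration, $d_t$ is $\Fcal_{t+1}$-measurable and $\sum_t\Ebb[d_t^2]/t^2<\infty$, then $\sum_{t\le T}(d_t-\Ebb[d_t\mid\Fcal_t])=o(T)$ almost surely.

\subsection{Two classes of stochastic processes}

For $A\in\Bcal$ let $\hat\mu_\Xbb(A)=\limsup_T\frac1T\sum_{t\le T}\1_A(X_t)$. The following classes come from \cite{Han21}.

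\begin{condition}
$\Xbb\in\Ccal_1$ if $\Ebb\hat\mu_\Xbb(A_k)\to0$ for all Borel sets $A_k\downarrow\emptyset$.
\end{condition}

\begin{condition}
$\Xbb\in\Ccal_2$ if, for each countable Borel partition of $\Xcal$, the number of parts met by $X_1,\dots,X_T$ is almost surely $o(T)$.
\end{condition}

\subsection{A useful algorithm}

Fix policies $\pi_1,\pi_2,\dots$ and a set $S\in\Bcal$. The \emph{cells} are the singletons of $S$ and the set $\Xcal\setminus S$. The rule $f^S$ runs regret matching separately in each cell. Each cell stores a vector $W=(W(i))_{i\ge1}$, initially zero, whose positive part we denote $W^+$. Suppose that time $t$ is the $n$-th visit to the cell of $X_t$, and put $k=k_t=\lfloor n^{1/8}\rfloor$. Using the vector of this cell, the rule does the following.
\begin{enumerate}
\item Let $p_t$ be the distribution on $\{1,\dots,k\}$ proportional to $W^+(1),\dots,W^+(k)$, or the uniform one if these all vanish.
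\item Draw $I_t\le k$ with probabilities $q_t(i)=(1-1/k)p_t(i)+1/k^2$, and play $\hat a_t=\pi_{I_t}(X_t)$.
\item For $i\le k$, put $\hat y_t(i)=r_t(\hat a_t)\1[I_t=i]/q_t(i)$ and $g_t(i)=\hat y_t(i)-\langle p_t,\hat y_t\rangle$. For $i>k$, put $g_t(i)=0$. Add $g_t$ to $W$.
\end{enumerate}

\begin{lemma}\label{lem:bandit}
Suppose that
\begin{equation}\label{eq:P}
|S\cap\{X_1,\dots,X_T\}|=o(T)\quad\text{a.s.}\tag{P}
\end{equation}
Let $\iota:\Xcal\to\{1,\dots,L\}$ be measurable and constant on each cell, and let $\pi(x)=\pi_{\iota(x)}(x)$. Then, in every reward model, $f^S$ satisfies $\limsup_TR_T(\pi)/T\le0$ almost surely.
\end{lemma}

\begin{proof}
At each update, $\langle W^+,g_t\rangle=0$ by the choice of $p_t$, and $|g_t(i)|\le k_t^2$. Hence
\[
\|(W+g_t)^+\|_2^2\le\|W^++g_t\|_2^2\le\|W^+\|_2^2+k_t^5.
\]
After $n$ visits to a cell, each coordinate of its vector is therefore at most $(n\cdot n^{5/8})^{1/2}=n^{13/16}$.

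Let $\Fcal_t=\sigma(\Xbb,r_1,\dots,r_t,I_1,\dots,I_{t-1})$. Put $y_t(i)=r_t(\pi_i(X_t))$, $i_t=\iota(X_t)$, and
\[
d_t=y_t(i_t)-y_t(I_t)-g_t(i_t).
\]
For $i\le k_t$ we have $\Ebb[\hat y_t(i)\mid\Fcal_t]=y_t(i)$. So if $i_t\le k_t$, then $\Ebb[d_t\mid\Fcal_t]=\langle p_t-q_t,y_t\rangle\le1/k_t$. If $i_t>k_t$, then $d_t\le1\le L/k_t$. Since $|d_t|\le1+t^{1/4}$, the martingale strong law gives
\[
R_T(\pi)\le\sum_{t\le T}\big(g_t(i_t)+L/k_t\big)+o(T)\quad\text{a.s.}
\]
As $\iota$ is constant on cells, a cell visited $n$ times contributes at most $n^{13/16}+L\sum_{s\le n}\lfloor s^{1/8}\rfloor^{-1}$ to this sum. This is $o(n)$, hence at most $\epsilon n+C_\epsilon$ for any $\epsilon>0$ and a suitable constant $C_\epsilon$. By \eqref{eq:P}, only $o(T)$ cells are visited by time $T$. The sum is thus at most $\epsilon T+o(T)$, and $\epsilon$ is arbitrary.
\end{proof}

\section{Statement of results}

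\begin{theorem}[Blanchard, Hanneke and Jaillet \cite{BHJ23}]\label{thm:main}
For every separable metrizable context space $\Xcal$, the following hold.
\begin{enumerate}
\item Suppose that $2\le|\Acal|<\infty$.
\begin{enumerate}
\item If $\Xcal$ carries a non-atomic probability measure, then none of the three adversarial models has an optimistically universal rule.
\item If it does not, then $\Ccal_{online}=\Ccal_{stat}=\Ccal_2$, and one rule is optimistically universal for all four models.
\end{enumerate}
\item If $\Acal$ is countably infinite, then $\Ccal_{online}=\Ccal_{stat}=\Ccal_1$, and one rule is optimistically universal for all four models.
\item If $\Acal$ is uncountable, then $\Ccal_{online}=\Ccal_{stat}=\emptyset$.
\end{enumerate}
\end{theorem}

Part 1 is proved in Section~\ref{sec:finite}, and parts 2 and 3 in Section~\ref{sec:infinite}. The only algorithm used is $f^S$, with $S$ countable in part 1(a), $S=\Xcal$ in part 1(b), and $S=\emptyset$ in part 2.

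\section{Existence and non-existence of optimistically universal rules}\label{sec:finite}

\subsection{A sufficient condition for learnability}

Let $\Acal$ be countable, and identify it with $\{1,\dots,|\Acal|\}$ or $\{1,2,\dots\}$. Let $\Gcal$ be the countable algebra generated by a countable base of $\Xcal$. From now on, $\pi_1,\pi_2,\dots$ enumerates the policies that take finitely many values and have level sets in $\Gcal$. This list contains the constant policies. The approximation step in the next proof is essentially \cite[Lemma 24]{Han21}.

\begin{proposition}\label{prop:learn}
Let $S\in\Bcal$, and suppose that $\Acal$ is finite or $S=\emptyset$. Then $f^S$ is universally consistent, in every reward model, under each process that satisfies \eqref{eq:P} and
\begin{equation}\label{eq:G}
\Ebb\hat\mu_\Xbb(A_k\setminus S)\to0\quad\text{for all Borel sets }A_k\downarrow\emptyset.\tag{G}
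\end{equation}
\end{proposition}

\begin{proof}
The set function $\nu(A)=\Ebb\hat\mu_\Xbb(A\setminus S)$ is monotone and finitely subadditive. Thus the Borel sets $A$ with $\inf_{G\in\Gcal}\nu(A\triangle G)=0$ form an algebra containing $\Gcal$. By \eqref{eq:G} this algebra is closed under increasing unions, so it equals $\Bcal$.

Fix a policy $\pi^*$ and $\epsilon>0$. By \eqref{eq:G} there is $K\in\Acal$ with $\nu(\pi^*>K)\le\epsilon$. For $a\le K$ take $G_a\in\Gcal$ with $\nu(\{\pi^*=a\}\triangle G_a)\le\epsilon/K$. Map $x$ to the least $a$ with $x\in G_a$, or to $1$ if there is none. This is a policy $\pi_l$ of our list, and $\nu(\pi_l\ne\pi^*)\le2\epsilon$.

Lemma~\ref{lem:bandit} applies to the policy equal to $\pi^*$ on $S$ and to $\pi_l$ elsewhere, because on the singleton cells it uses only finitely many constant policies. Consequently
\[
\Big(\limsup_{T\to\infty}R_T(\pi^*)/T\Big)^+\le\hat\mu_\Xbb(\{\pi_l\ne\pi^*\}\setminus S)\quad\text{a.s.}
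\]
The left side has expectation at most $2\epsilon$ for every $\epsilon>0$, so it vanishes almost surely.
\end{proof}

\subsection{Context spaces with a non-atomic probability measure}

Let $\mu$ be a non-atomic probability measure on $\Xcal$, and let $\Acal$ be finite. Fix $x_0\in\Xcal$ and two actions $a_1\ne a_2$.

\paragraph{The environment.}
Choose integers $1\le m_j\le j$, for $j\ge1$, that take each positive integer value infinitely often. Put $T_j=j!$ and $n_j=T_j/m_j$. \emph{Block} $j$ is the time interval $(T_j,2T_j]$, cut into $m_j$ consecutive \emph{rounds} of length $n_j$. The blocks are disjoint, and those before block $j$ end by time $2T_j/j$.

For $j\ge1$ and $i\le n_j$, draw a point $Z_{j,i}\sim\mu$ and a fair coin $B_{j,i}\in\{0,1\}$, all independently. At the $i$-th time of every round of block $j$, set
\[
X_t=Z_{j,i},\qquad r_t(a_1)=B_{j,i}.
\]
Outside the blocks, set $X_t=x_0$ and $r_t(a_1)=3/4$. All other actions always pay $3/4$. Once the coins are fixed, the rewards are a deterministic function of the time and the action, so they are memoryless.

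Call a set $J$ of block indices \emph{thin} if the numbers $m_j$, $j\in J$, are distinct.

\begin{lemma}\label{lem:freeze}
Let $J$ be thin, possibly empty. If the points $Z_{j,i}$ with $j\in J$ are given arbitrary fixed values, the resulting process is in $\Ccal_{online}$.
\end{lemma}

\begin{proof}
Let $S$ be the countable set consisting of $x_0$ and the fixed values. We check the two hypotheses of Proposition~\ref{prop:learn}.

Condition \eqref{eq:P} is clear if $J$ is finite. Otherwise, for large $T$, let $j$ be the largest element of $J$ with $T_j<T$. Almost surely no point left random lies in $S$, so
\[
|S\cap\{X_1,\dots,X_T\}|\le1+2T_j/j+n_j\le1+(2/j+1/m_j)T.
\]
This is $o(T)$, since $j$ and $m_j$ tend to infinity with $T$.

For \eqref{eq:G}, fix $A\in\Bcal$ and let $F_j=n_j^{-1}\sum_i\1_{A\setminus S}(Z_{j,i})$. Its mean is at most $\mu(A)$, and its variance is at most $1/n_j\le1/(j-1)!$. Chebyshev's inequality and the Borel--Cantelli lemma give $\limsup_jF_j\le\mu(A)$ almost surely. For $T_j<T\le T_{j+1}$,
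\[
\frac1T\sum_{t\le T}\1_{A\setminus S}(X_t)\le\frac2j+F_j.
\]
Hence $\Ebb\hat\mu_\Xbb(A\setminus S)\le\mu(A)$, which implies \eqref{eq:G}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 1(a)]
Suppose that some rule is optimistically universal for an adversarial model, and run it in the environment above. For thin $J$, let $\pi^J$ be the random policy that plays $a_1$ on the countable set $\{Z_{j,i}:j\in J,\ B_{j,i}=1\}$ and $a_2$ elsewhere. Condition on all the coins and on the points $Z_{j,i}$ with $j\in J$. Then $\pi^J$ is a fixed policy, the rewards are memoryless, and the process is learnable by Lemma~\ref{lem:freeze}. The rule must therefore be consistent, and \eqref{eq:avg} yields
\begin{equation}\label{eq:thin}
\limsup_{T\to\infty}\Ebb R_T(\pi^J)/T\le0\qquad\text{for every thin }J.
\end{equation}
Here and below, expectations are unconditional. We use \eqref{eq:thin} with $J=\emptyset$ to find a set $J$ that violates it.

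\medskip\noindent\emph{Step 1: one round.}
A \emph{gamble} is a play of $a_1$ inside a block. Let $V(T)$ be the expected number of gambles up to time $T$, and let
\[
D(T)=\Ebb R_T(\pi^\emptyset)=\Ebb\sum_{t\le T}\big(3/4-r_t(\hat a_t)\big).
\]
Only gambles contribute to $D$. We claim that for every round $(s,s']$,
\begin{equation}\label{eq:round}
V(s')\le4V(s)+4D(s').
\end{equation}
Call a gamble \emph{new} if it lies in this round and is the first gamble on its coin. Whether a given time is a new gamble is unaffected by flipping that time's coin, which the learner cannot see before gambling on it. So a new gamble costs $3/4-1/2=1/4$ on average.

Let $u$ be the expected number of all other gambles up to time $s'$. Each of these costs at least $-1/4$. Each either occurs by time $s$, or lies in the round and reuses a coin gambled on by time $s$. A coin appears only once in the round, so $u\le2V(s)$. Therefore
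\[
4D(s')\ge(V(s')-u)-u\ge V(s')-4V(s),
\]
which is \eqref{eq:round}.

\medskip\noindent\emph{Step 2: choosing $J$.}
By \eqref{eq:thin} with $J=\emptyset$, there are positive $\epsilon_j\to0$ such that $D\le\epsilon_jT_j$ throughout block $j$. Start from $V(T_j)\le2T_j/j$ and apply \eqref{eq:round} to the $m_j$ rounds of the block. This gives
\[
V(2T_j)\le4^{m_j}(2/j+2\epsilon_j)\,T_j.
\]
Each value $m$ is taken by infinitely many $m_j$. So for each $m$ we can choose one index $j$ with $m_j=m$ and $V(2T_j)\le T_j/4$. These indices form a deterministic, infinite, thin set $J$.

\medskip\noindent\emph{Step 3: the contradiction.}
Almost surely, the points $Z_{j,i}$ are distinct and differ from $x_0$. Then $\pi^J$ earns $3/4+B_{j,i}/4$ at each appearance of $Z_{j,i}$ with $j\in J$, and $3/4$ at all other times. The learner exceeds $3/4$ only on gambles, and by at most $1/4$. Hence for every $j\in J$,
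\[
\Ebb R_{2T_j}(\pi^J)\ge\frac{T_j}{8}-\frac{V(2T_j)}{4}\ge\frac{T_j}{16}.
\]
This contradicts \eqref{eq:thin}.
\end{proof}

\begin{remark}
The proof in \cite{BHJ23} shows along the way that a rule universally consistent on all of $\Ccal_1$ fails on some \emph{deterministic} $\Ccal_2$ process. Theorem~\ref{thm:main} does not need this, but repeating our steps recovers it. At stage $m$, the blocks up to $j_{m-1}$ are fixed, with $j_0=0$. Give all later blocks multiplicity $m$ and random points and coins. This process is in $\Ccal_1$ by the proof of \eqref{eq:G} above. Steps 1--3 give $j_m>j_{m-1}$ such that the expected regret at time $2T_{j_m}$, against the best action at each time, is at least $T_{j_m}/16$. Fix a realization of the blocks up to $j_m$ that keeps this bound, with distinct points other than $x_0$. The limiting sequence has $m_j\to\infty$, hence $o(T)$ distinct values, and a single policy plays a best action at all times.
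\end{remark}

\subsection{Context spaces without a non-atomic probability measure}

The remaining lower bounds concern stationary rewards. They are due to \cite{Han21,BHJ22}, and we prove them by the usual device of hiding a random correct action in each part of a partition. Given a countable Borel partition $(P_k)$, draw actions $\theta_k$ independently of each other, of $\Xbb$ and of the learner. Set
\begin{equation}\label{eq:hidden}
r_t(a)=\1[a=\theta_k]\quad\text{when }X_t\in P_k.
\end{equation}
A \emph{mistake} is a time at which the learner earns $0$. Let $M_T$ count the mistakes up to time $T$. For fixed $(\theta_k)$, the rewards are stationary and $M_T$ is the regret against the policy equal to $\theta_k$ on $P_k$. By \eqref{eq:avg}, any rule that is universally consistent under $\Xbb$ for stationary rewards has $M_T=o(T)$ almost surely.

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 1(b)]
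Let $\Xbb\in\Ccal_2$. The law of each $X_t$ is carried by its countably many atoms, since any remaining mass could be normalized to a non-atomic probability measure. So the process almost surely stays in a fixed countable set. The $\Ccal_2$ property, applied to the singletons of this set and its complement, gives \eqref{eq:P} for $S=\Xcal$. Condition \eqref{eq:G} is trivial for this $S$. By Proposition~\ref{prop:learn}, $f^\Xcal$ is universally consistent on $\Ccal_2$ in every model.

It remains to show that $\Ccal_{stat}\subset\Ccal_2$. Take a rule that is universally consistent under $\Xbb$, and a partition $(P_k)$. Use \eqref{eq:hidden} with each $\theta_k$ uniform on two actions. Let $\Fcal_t$ be generated by $\Xbb$, the learner's randomness, and the $\theta_k$ of the parts visited before time $t$. At a first visit to a part, the probability of a mistake given $\Fcal_t$ is at least $1/2$. If $N_T$ parts are visited by time $T$, the martingale strong law gives $N_T/2\le M_T+o(T)=o(T)$ almost surely. Thus $\Xbb\in\Ccal_2$.
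\end{proof}

\section{Infinite action spaces}\label{sec:infinite}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 2]
For $S=\emptyset$, condition \eqref{eq:P} is trivial and \eqref{eq:G} is the definition of $\Ccal_1$. By Proposition~\ref{prop:learn}, $f^\emptyset$ is universally consistent on $\Ccal_1$ in every model.

It remains to show that $\Ccal_{stat}\subset\Ccal_1$. Take a rule that is universally consistent under $\Xbb$, and Borel sets $A_k\downarrow\emptyset$. We may assume $A_1=\Xcal$. By monotone convergence, there are increasing integers $t_k\ge k$ with
\[
\Ebb\hat\mu_\Xbb(A_k)\le\frac1k+\Ebb\max_{k\le T\le t_k}\frac1T\sum_{t\le T}\1_{A_k}(X_t).
\]
Use \eqref{eq:hidden} with $P_k=A_k\setminus A_{k+1}$ and $\theta_k$ uniform on a set of $2^kt_k$ actions. Let $E_k$ be the event that the learner earns $1$ in $P_k$ by time $t_k$.

Consider the run in which all rewards in $P_k$ are replaced by zero. It is independent of $\theta_k$, and its actions agree with the true ones up to and including the first success in $P_k$. On $E_k$, one of its first $t_k$ actions therefore equals $\theta_k$, so $\Pbb(E_k)\le2^{-k}$. Outside $\bigcup_{l\ge k}E_l$, every $t\le t_k$ with $X_t\in A_k$ is a mistake. Hence
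\[
\Ebb\hat\mu_\Xbb(A_k)\le\frac1k+2^{1-k}+\Ebb\sup_{T\ge k}\frac{M_T}{T}.
\]
The right side tends to $0$ by dominated convergence, so $\Xbb\in\Ccal_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 3]
Run any rule under any process with all rewards equal to zero. The law of each $\hat a_t$ has countably many atoms. Since $\Acal$ is uncountable, some action $a^*$ is almost surely never played. Under the stationary rewards $r_t(a)=\1[a=a^*]$ the run is almost surely the same, and the regret against the constant policy $a^*$ equals $T$. Thus $\Ccal_{stat}=\emptyset$, and so $\Ccal_{online}=\emptyset$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Bla56} D.~Blackwell. An analog of the minimax theorem for vector payoffs. \emph{Pacific Journal of Mathematics}, 6:1--8, 1956.

\bibitem{Bla22} M.~Blanchard. Universal online learning: an optimistically universal learning rule. In \emph{Conference on Learning Theory}, 2022.

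\bibitem{BHJ22} M.~Blanchard, S.~Hanneke and P.~Jaillet. Contextual bandits and optimistically universal learning. arXiv:2301.00241.

\bibitem{BHJ23} M.~Blanchard, S.~Hanneke and P.~Jaillet. Adversarial rewards in universal learning for contextual bandits. arXiv:2302.07186, 2023.

\bibitem{BJ23} M.~Blanchard and P.~Jaillet. Universal regression with adversarial responses. \emph{Annals of Statistics}, 51, 2023.

\bibitem{CL06} N.~Cesa-Bianchi and G.~Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.

\bibitem{HH80} P.~Hall and C.~C.~Heyde. \emph{Martingale Limit Theory and Its Application}. Academic Press, 1980.

\bibitem{Han21} S.~Hanneke. Learning whenever learning is possible: universal learning under general stochastic processes. \emph{Journal of Machine Learning Research}, 22, 2021.

\bibitem{HM00} S.~Hart and A.~Mas-Colell. A simple adaptive procedure leading to correlated equilibrium. \emph{Econometrica}, 68(5):1127--1150, 2000.

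\bibitem{HM01} S.~Hart and A.~Mas-Colell. A reinforcement procedure leading to correlated equilibrium. In \emph{Economics Essays: A Festschrift for Werner Hildenbrand}. Springer, 2001.

\bibitem{MZ21} T.~Marinov and J.~Zimmert. The Pareto frontier of model selection for general contextual bandits. In \emph{Advances in Neural Information Processing Systems}, 2021.

\bibitem{Neu15} G.~Neu. Explore no more: improved high-probability regret bounds for non-stochastic bandits. In \emph{Advances in Neural Information Processing Systems}, 2015.

\end{thebibliography}
\end{document}
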